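# The maximal information coefficient can be harder to estimate than mutual information

Claude

*Autonomous unpublished manuscript*

## Abstract

A score for ranking the relationships in a data set has to be estimated from that data set. Reshef et al. [1] showed that the population maximal information coefficient $\mathrm{MIC}_*$ is a uniformly continuous regularization of mutual information, and suggested that it may therefore be the easier of the two to estimate.

We determine the minimax rate for $\mathrm{MIC}_*$, up to logarithmic factors, over densities on the unit square that lie between $1/2$ and $2$ and belong to a given Hölder ball of smoothness $0<\beta\le1$. Write $\gamma_d=\min\{1/2,\,4\beta/(4\beta+d)\}$. The classical rate for mutual information is $n^{-\gamma_2}$. We prove that the rate for $\mathrm{MIC}_*$ is $n^{-\gamma_3}$, which is polynomially slower whenever $\beta<3/4$. The lower bound comes from weak relationships on which the normalization in $\mathrm{MIC}_*$ acts as a threshold. If $\mathrm{MIC}_*$ is at least a small fixed constant, the rate improves to $n^{-\gamma_1}$. A single estimator attains both rates up to logarithmic factors.

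## 1 Introduction

Exploratory analyses often score many pairs of variables and examine the pairs that score highest. Two pairs can be ranked reliably only if their population scores differ by more than the error of estimation. The smallest achievable error is therefore a basic property of a measure of dependence.

The maximal information coefficient [2] was designed for such rankings. It maximizes mutual information over grids, after dividing by the logarithm of the smaller side of the grid. Reshef, Reshef, Finucane, Sabeti and Mitzenmacher [1] defined its population version $\mathrm{MIC}_*$, expressed it through partitions of a single axis, and introduced the efficiently computable estimator $\mathrm{MIC}_e$. They also proved that the normalization makes $\mathrm{MIC}_*$ uniformly continuous in statistical distance, whereas mutual information is discontinuous. On this basis they suggested, informally, that $\mathrm{MIC}_*$ may be easier to estimate [1, Sections 3.3 and 6].

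To our knowledge, no minimax rate has been available against which to check this suggestion. Lazarsfeld and Johnson [3] corrected the consistency proof of [1] for a restricted range of grid budgets. Their error bounds cover the grids within the budget, but not the supremum over all grids. Much more is known about mutual information. It cannot be estimated uniformly well over certain classes containing unbounded densities [4]. For Hölder densities bounded above and below, it falls under the classical theory of smooth integral functionals [5–8], whose rate in $d$ dimensions is $n^{-\gamma_d}$ with
$$\gamma_d=\min\left\{\frac12,\ \frac{4\beta}{4\beta+d}\right\}.$$

In this paper we find the corresponding rates for $\mathrm{MIC}_*$, for $\beta$-Hölder densities on the unit square with values in $[1/2,2]$ and $0<\beta\le1$. We prove three results.

1. Every estimator of $\mathrm{MIC}_*$ has worst-case error at least of order $n^{-\gamma_3}/(\log n)^7$, even if the marginals are known to be uniform. Thus this bivariate quantity has the exponent of a trivariate one.
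2. An estimator that knows the smoothness class achieves error $O((\log n/n)^{\gamma_3})$.
3. If $\mathrm{MIC}_*$ is at least a small fixed $\tau>0$, the same estimator achieves error $O((\log n/n)^{\gamma_1})$, and this exponent is also optimal.

Up to logarithmic factors, the comparison is as follows.

| | Whole class | $\mathrm{MIC}_*\ge\tau$ |
|---|---|---|
| Mutual information (classical) | $n^{-\gamma_2}$ | $n^{-\gamma_2}$ |
| $\mathrm{MIC}_*$ (this paper) | $n^{-\gamma_3}$ | $n^{-\gamma_1}$ |

At $\beta=1/2$, for example, accuracy $\varepsilon$ over the whole class takes about $\varepsilon^{-2}$ observations for mutual information and about $\varepsilon^{-5/2}$ for $\mathrm{MIC}_*$.

The lower bound uses two known devices: random signs, which hide the value of a quadratic functional [6, 11], and moment matching, which hides a sum of absolute values [9, 10]. The new ingredient is a family of distributions on which the optimization defining $\mathrm{MIC}_*$ can be solved to high accuracy. The answer is a sum of positive parts of many separate quadratic functionals, so one device can be nested inside the other.

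## 2 Preliminaries

Logarithms are natural. Fix $0<\beta\le1$ and $H>0$. Let $\mathcal F$ be the set of densities $p$ on $[0,1]^2$ such that
$$\tfrac12\le p\le2,\qquad |p(z)-p(z')|\le H\|z-z'\|^\beta .$$
Unless stated otherwise, constants depend only on $\beta$ and $H$. This includes those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$.

A *partition* $P$ divides $[0,1]$ into $|P|$ intervals. If $(X,Y)$ has density $p$, we write $Y|_P$ for the interval containing $Y$, and set $I(p)=I(X,Y)$ and $I_P(p)=I(X,Y|_P)$. The transpose of $p$ is $p^T(x,y)=p(y,x)$.

By definition, $\mathrm{MIC}_*(p)$ is the supremum of $I((X,Y)|_G)/\log\min\{k,\ell\}$ over all $k$-by-$\ell$ grids $G$ with $k,\ell\ge2$. The only result we need from [1] is the following consequence of its Theorems 3 and 4:
$$\mathrm{MIC}_*(p)=\sup_{|P|\ge2}\frac{\max\{I_P(p),\,I_P(p^T)\}}{\log|P|}.\tag{1}$$

For a function $u$ on the square, let $E_Pu$ be obtained by averaging $u$ in the $y$ variable over each interval of $P$. Put $\varphi(v)=(1+v)\log(1+v)-v$. If $p$ has uniform marginals, then
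$$I_P(p)=\iint\varphi\big(E_P(p-1)\big),\qquad I(p)=\iint\varphi(p-1).\tag{2}$$

The minimax risk of a functional $T$ over a class $\mathcal G$ is
$$R_n(T,\mathcal G)=\inf_{\hat T}\sup_{p\in\mathcal G}\mathbf E_p|\hat T-T(p)|,$$
where $\hat T$ ranges over possibly randomized estimators based on $n$ independent observations. Let $\mathcal F_\tau=\{p\in\mathcal F:\mathrm{MIC}_*(p)\ge\tau\}$. Throughout, $\tau_0>0$ is a constant depending only on $H$, defined in Appendix C.

Our benchmark is the following instance of the classical theory [5–8]. Appendix C includes a proof for these particular classes.

**Proposition 1.** *For $0<\tau\le\tau_0$, we have $R_n(I,\mathcal F)\asymp R_n(I,\mathcal F_\tau)\asymp n^{-\gamma_2}$ as $n\to\infty$.*

## 3 A lower bound for estimating $\mathrm{MIC}_*$

In this section we first solve a quadratic version of the optimization (1) on a family of step functions. We then use the solution to obtain the lower bound.

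### 3.1 The normalization as a threshold

**Definition.** For a bounded function $u$ on the square, let $V_P(u)=\|E_Pu\|_2^2$. The *quadratic score* of $u$ is
$$Q(u)=\sup_{|P|\ge2}\frac{\max\{V_P(u),\,V_P(u^T)\}}{\log|P|}.$$

Suppose that $|u|\le2$, that $u$ integrates to zero along every horizontal and vertical line, and that $0<a\le1/4$. Since $\varphi(v)=v^2/2+O(|v|^3)$, equations (1) and (2) give
$$\mathrm{MIC}_*(1+au)=\frac{a^2}{2}\big(Q(u)+O(a)\big).\tag{3}$$

Let $m\ge100$ be even and put $L=\log m$. Divide the square into $m$ horizontal *strips*, and each strip into $64m$ cells. In cell $j$ of strip $i$ we use the coordinates $(s,t)\in[0,1)^2$ given by $x=(j+s)/(64m)$ and $y=(i+t)/m$, with indices starting at $0$. Let $h$ be the $1$-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$.

**Definition.** The *pattern* with weights $\theta_i\in[0,2/L]$ and signs $\sigma_{ij}\in\{\pm1\}$ is $u=u_1+u_2$, where
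$$u_1=(-1)^i\,h(2s),\qquad u_2=\sqrt{\theta_i}\,\sigma_{ij}\,h(s)h(t).$$

The checkerboard $u_1$ rewards a cut between any two consecutive strips. The term $u_2$ offers a smaller reward for a further cut through the middle of a strip. The next proposition shows that the only decision is which of these further cuts to make.

**Proposition 2.** *For every pattern $u$,*
$$Q(u)=\max_{A\subset\{0,\dots,m-1\}}\frac{1+\frac1m\sum_{i\in A}\theta_i}{\log(m+|A|)}.\tag{4}$$

*Proof.* We begin with partitions of the $y$-axis. Regard $y\mapsto u(\cdot,y)$ as a function with values in $L^2[0,1]$. It is constant on each of the $2m$ half-strips, and
$$V_P(u)=\sum_{J\in P}\frac1{|J|}\Big\|\int_Ju(\cdot,y)\,dy\Big\|^2 .$$

We first move the cuts to the edges of half-strips, by a convexity argument familiar from decision trees [12]. The map $(v,l)\mapsto\|v\|^2/l$ is jointly convex. Hence $V_P(u)$ is convex in the position of one cut, as long as that cut stays within its half-strip and between its neighbors. Without decreasing $V_P(u)$, we can move the cut to an edge of the half-strip or merge it with a neighbor. Repeating this removes all cuts interior to half-strips and does not increase $|P|$. If only one interval remains, then $V_P(u)=0$ and there is nothing to prove.

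We may now suppose that $P$ omits $b$ of the boundaries between strips and bisects the strips in a set $A$, so that $|P|=m-b+|A|\ge2$. Because $h(s)$ and $h(2s)$ are orthogonal, $u_1$ and $u_2$ take values in orthogonal subspaces. Thus $V_P(u)=V_P(u_1)+V_P(u_2)$.

For any $v$ we have $V_P(v)=\|v\|_2^2-\|v-E_Pv\|_2^2$. If $v$ takes values $w$ and $-w$ on two half-strips in the same interval of $P$, those half-strips contribute at least $\|w\|^2/m$ to the subtracted term. Apply this to $u_1$ at each omitted boundary, and to $u_2$ in each strip outside $A$. In both cases the pairs of half-strips are disjoint, so
$$\frac{V_P(u)}{\log|P|}\le F(b,A):=\frac{m-b+\sum_{i\in A}\theta_i}{m\log(m-b+|A|)}.$$
Equality holds when $b=0$.

If $b>0$ and $i\in A$, then $F(b,A)\le F(b-1,A\setminus\{i\})$, because $\theta_i\le1$. Also $F(b,\emptyset)\le F(0,\emptyset)=1/L$, because $k/\log k\le m/\log m$ for integers $2\le k\le m$. The maximum of $F$ is therefore attained with $b=0$, and it equals the right side of (4).

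It remains to show that partitions of the $x$-axis score at most $1/L$. For each $y$, the function $u(\cdot,y)$ is bounded by $2$ and has mean zero on each cell. For any interval $J$ this gives
$$\Big|\int_Ju\,dx\Big|\le2\min\Big\{|J|,\frac1{32m}\Big\},$$
so $J$ contributes at most $1/(8m)$ to $V_P(u^T)$. If $|P|\le8m$, the score is at most $|P|/(8m\log|P|)\le1/\log(8m)$. If $|P|>8m$, it is at most
$$\frac{\|u\|_2^2}{\log(8m)}\le\frac{1+2/L}{L+\log8}\le\frac1L.\qquad\square$$

One extra cut in (4) pays for the increase in the denominator when its weight exceeds about $1/L$. Placing some weights on either side of this threshold gives the following.

**Corollary.** *Let $\theta_i=(1+\xi_i)/L$ with $\xi_i\in[-1,1]$ for $i<q$, and let $\theta_i=0$ for $i\ge q$. Put $\rho=q/m$ and $\Xi=\frac1m\sum_{i<q}\max\{\xi_i,0\}$. Then*
$$\Big|Q(u)-\frac1L-\frac{\Xi}{L^2}\Big|\le\frac{\rho^2}{L^2}.\tag{5}$$

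*Proof.* An optimal $A$ in (4) contains no $i\ge q$. For such a set, write $r=|A|/m\le\rho$. Its value in (4) is
$$\frac1L+\frac{\frac1m\sum_{i\in A}\xi_i+r-\log(1+r)}{L^2+L\log(1+r)}.$$
The numerator is at most $\Xi+\rho^2/2$, and it is at least $\Xi$ when $A=\{i<q:\xi_i>0\}$. The denominator lies between $L^2$ and $(1+\rho)L^2$. Since $0\le\Xi\le\rho$, the claim follows. $\square$

### 3.2 The lower bound

**Theorem 1.** *There is $c>0$ such that, for all large $n$,*
$$R_n(\mathrm{MIC}_*,\mathcal F)\ge\frac{c\,n^{-\gamma_3}}{(\log n)^7}.$$
*The same bound holds over the densities in $\mathcal F$ with uniform marginals.*

*Proof.* See Appendix A. $\square$

The exponent has a simple informal explanation if we ignore logarithms. The Hölder condition allows a pattern to have amplitude $a\approx m^{-\beta}$. To leading order, mutual information depends only on $\sum_i\theta_i$, so all the strips can be pooled. With $n$ points in about $m^2$ cells, this sum becomes visible when $na^2\approx m$.

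By (5), $\mathrm{MIC}_*$ depends on how the individual weights compare with the threshold. A single strip has about $n/m$ points in about $m$ cells, so its weight becomes visible only when $(n/m)a^2\approx\sqrt m$. The first condition gives $a^2\approx n^{-4\beta/(4\beta+2)}$, and the second gives $a^2\approx n^{-4\beta/(4\beta+3)}$.

Theorem 1 and Proposition 1 together separate the two problems.

**Corollary.** *If $\beta<3/4$, then $R_n(\mathrm{MIC}_*,\mathcal F)/R_n(I,\mathcal F)$ grows at least as fast as a positive power of $n$. If $1/2\le\beta<3/4$, mutual information can be estimated over $\mathcal F$ at rate $n^{-1/2}$ and $\mathrm{MIC}_*$ cannot.*

## 4 Estimating $\mathrm{MIC}_*$ with the optimal exponent

We now show that the exponent in Theorem 1 is exact. We first bound the size of the partitions that matter in (1), and then maximize lower confidence bounds for their scores.

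### 4.1 How many intervals are needed

**Proposition 3.** *There is a constant $C$ such that, if $p\in\mathcal F$ and $\tau=\mathrm{MIC}_*(p)>0$, the supremum in (1) can be restricted to $|P|\le C\tau^{-1/(2\beta)}$.*

*Proof.* Let $P_k$ consist of $k$ intervals of equal length. The difference $I(p)-I_{P_k}(p)$ is the expected Kullback–Leibler divergence between the conditional density of $X$ given $Y$ and that of $X$ given $Y|_{P_k}$. These densities are at least $1/4$ and differ by $O(k^{-\beta})$. Bounding the divergence by the $\chi^2$ divergence gives, for $k\ge2$,
$$I(p)\le I_{P_k}(p)+C'k^{-2\beta}\le\tau\log k+C'k^{-2\beta}.$$
Choose the least $k\ge2$ with $C'k^{-2\beta}\le\tau\log2$. Then $k\lesssim\tau^{-1/(2\beta)}$ and $I(p)\le\tau\log(2k)$. A partition of either axis into more than $2k$ intervals therefore scores at most $\tau\log(2k)/\log(2k+1)<\tau$. $\square$

In [1], the number of partition sizes needed to approximate $\mathrm{MIC}_*$ is chosen heuristically. Proposition 3 shows that on $\mathcal F$, sizes up to $O(\varepsilon^{-1/(2\beta)})$ suffice for accuracy $\varepsilon$.

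### 4.2 The estimator

Put
$$\eta=\frac{\log n}n,\qquad\lambda=\frac{4\beta}{4\beta+1}.$$
Let $\mathcal P_n$ be the set of partitions with $2\le|P|\le1/\eta$ whose cuts are multiples of $1/n$.

**Proposition 4.** *There are a constant $C_0$ and statistics $W_J$, indexed by intervals, with the following property. Let $\hat I_P=\sum_{J\in P}W_J-W_{[0,1]}$. For every $p\in\mathcal F$, with probability $1-O(1/n)$, all $P\in\mathcal P_n$ satisfy*
$$|\hat I_P-I_P(p)|\le\mathrm{err}_{|P|}(I_P(p)),\qquad\text{where}\quad\mathrm{err}_k(t)=C_0\big(\sqrt{tk\eta}+(k\eta)^\lambda\big).$$

*Proof.* See Appendix B. $\square$

**Definition.** Let $\underline I_P$ be the least $t\ge0$ with $t+\mathrm{err}_{|P|}(t)\ge\hat I_P$. Compute $\max_{P\in\mathcal P_n}\underline I_P/\log|P|$ for the sample and for its transpose. The estimator $\hat\tau$ is the larger of the two values, truncated at $1$.

For fixed $|P|$, the quantity $\underline I_P$ is a nondecreasing function of $\hat I_P$, which is additive over intervals. As in [1, 2], the maximization can therefore be done by dynamic programming. It takes $O(n^3)$ operations once the $W_J$ are known.

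**Theorem 2.** *Let $p\in\mathcal F$ and $\tau=\mathrm{MIC}_*(p)$. With probability $1-O(1/n)$,*
$$0\le\tau-\hat\tau\lesssim\min\Big\{\tau,\ \sqrt{\tau^{1-1/(2\beta)}\eta}+\big(\tau^{-1/(2\beta)}\eta\big)^\lambda\Big\},\tag{6}$$
*where the right side is read as $0$ if $\tau=0$.*

*Proof.* Assume the event of Proposition 4 for both orientations. Then $\underline I_P\le I_P$, and consequently
$$\underline I_P\ge\hat I_P-\mathrm{err}_{|P|}(\underline I_P)\ge I_P-2\,\mathrm{err}_{|P|}(I_P).$$
The first fact gives $0\le\hat\tau\le\tau$. Suppose $\tau>0$, and let $k=C\tau^{-1/(2\beta)}$ be the bound in Proposition 3. We may assume $k\eta\le1$, since otherwise (6) is immediate.

For an interval $J$, let $\pi_J=\mathbf P(Y\in J)$ and let $p_J$ be the conditional density of $X$ given $Y\in J$. Up to a term independent of $P$, the value $I_P$ is the sum over $J\in P$ of $\pi_J\int p_J\log p_J$. The derivative of this summand in an endpoint $y$ of $J$ is $\pm\int p(x,y)\log p_J(x)\,dx$, which is bounded because $1/4\le p_J\le4$.

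Now take any $P$ with $2\le|P|\le k$. Rounding its cuts to multiples of $1/n$ gives a partition $P'$ with $|P'|\le|P|$ and $I_{P'}\ge I_P-O(k/n)$. If $|P'|\ge2$, then $P'\in\mathcal P_n$ and $I_{P'}\le\tau\log|P'|$, so
$$\hat\tau\ge\frac{I_P}{\log|P|}-O\big(\sqrt{\tau k\eta}+(k\eta)^\lambda\big).$$
If $|P'|=1$, this also holds, because then $I_P=O(k/n)$. Taking the supremum over $P$ and over both orientations proves (6). $\square$

**Corollary.** $R_n(\mathrm{MIC}_*,\mathcal F)\lesssim(\log n/n)^{\gamma_3}$.

*Proof.* Let $\tau_*=\eta^{4\beta/(4\beta+3)}$. If $\tau\le\tau_*$, use the first bound in (6). If $\tau>\tau_*$, then
$$\tau^{-1/(2\beta)}\eta\le\eta^{(4\beta+1)/(4\beta+3)},$$
so the last term in (6) is at most $\tau_*$. For $\beta\ge1/2$, the square-root term is at most $\sqrt\eta$. For $\beta<1/2$, it decreases in $\tau$, and so it is at most $(\tau_*\eta^{(4\beta+1)/(4\beta+3)})^{1/2}\le\tau_*$. The exceptional event contributes $O(1/n)$ to the risk. $\square$

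## 5 Relationships of non-vanishing strength

The distributions behind Theorem 1 approach independence as $n$ grows. Proposition 3 explains why they must: only a weak relationship can need a large partition. When $\mathrm{MIC}_*$ is bounded below, it depends on a bounded number of one-dimensional conditional densities at a time, and the rate changes accordingly.

**Theorem 3.** *Fix $0<\tau\le\tau_0$. There are $c,C_\tau>0$ such that, for all large $n$,*
$$c\,n^{-\gamma_1}\le R_n(\mathrm{MIC}_*,\mathcal F_\tau)\le C_\tau\Big(\frac{\log n}n\Big)^{\gamma_1}.$$
*The upper bound is attained by $\hat\tau$, which does not depend on $\tau$.*

*Proof.* See Appendix C. $\square$

For $\beta<1/2$, the comparison of Section 3 is therefore reversed on $\mathcal F_\tau$. There $\mathrm{MIC}_*$ can be estimated polynomially faster than mutual information.

## 6 Conclusion

For Hölder densities with values in $[1/2,2]$, the regularization that turns mutual information into $\mathrm{MIC}_*$ has two opposite statistical effects.

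- For relationships of fixed strength it excludes fine partitions of one axis, and the exponent $\gamma_2$ becomes $\gamma_1$. This is a precise sense in which the suggestion of [1] is correct.
- For weak relationships it decides separately whether each of many cuts is worth making, and the worst-case exponent becomes $\gamma_3$. No choice of grid budget or bias correction can avoid this, since Theorem 1 applies to every estimator.

Several questions remain. Our upper and lower bounds differ by powers of $\log n$. The estimator needs to know $\beta$ and $H$, and we have not studied its practical performance. Finally, we have shown that the exponents from (6) are optimal at fixed strength and in the worst case, but not at the strengths in between.

## Appendix A. Proof of Theorem 1

For $\beta\ge3/4$, the theorem follows from the $n^{-1/2}$ lower bound in Appendix C, which uses densities with uniform marginals. Assume $\beta<3/4$. We smooth the patterns, put two priors on their weights, and show that the priors separate $\mathrm{MIC}_*$ but cannot be distinguished. Lemmas D.1 and D.2 are proved in Appendix D.

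We use the following result of Cai and Low [10, Lemma 1], together with Bernstein's asymptotics for polynomial approximation of $|t|$, quoted there.

**Lemma A.1** ([10]). *For every even $D>0$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and*
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=2\delta_D,$$
*where $D\delta_D$ converges to a positive constant.*

By symmetry, the means of $\max\{t,0\}$ under $\nu_1$ and $\nu_0$ differ by $\delta_D$.

*Smoothing.* For $0<w<1/8$, let $\chi(s)=\min\{1,\mathrm{dist}(s,\tfrac14\mathbb Z)/w\}$. For a pattern $u$, put
$$\tilde u(x,y)=u(x,y)\,\chi(64mx)\,\chi(my).$$
Since $\chi$ has period $1/4$ and $m$ is even, $\tilde u$ integrates to zero along every horizontal and vertical line. It vanishes wherever $u$ jumps, so it is Lipschitz with constant $130m/w$. Together with $|\tilde u|\le2$, this gives
$$|\tilde u(z)-\tilde u(z')|\le130\,(m/w)^\beta\|z-z'\|^\beta .$$
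Set
$$a=\frac H{130}\Big(\frac wm\Big)^\beta,\qquad p=1+a\tilde u.$$
For large $m$ we have $a\le1/4$, so $p$ belongs to $\mathcal F$ and has uniform marginals.

Since $\int_0^1(1-\chi)=4w$, we have $\|\tilde u-u\|_1\le16w$. Hence $|V_P(\tilde u)-V_P(u)|\le64w$ for every $P$, and likewise for the transposes. By (3),
$$\mathrm{MIC}_*(p)=\frac{a^2}2\big(Q(u)+O(w+a)\big),\tag{7}$$
with an absolute implied constant.

*The priors.* Let $D$ be the least even integer with $D\ge4L$. Put $q=\lfloor m\delta_D/16\rfloor$, so that $\rho=q/m\asymp1/L$ for large $m$. Set $w=c_0L^{-4}$, with $c_0$ small enough that the term $O(w+a)$ in (7) is at most $\rho^2/L^2$ in absolute value for large $m$.

For $v\in\{0,1\}$, the prior $\Pi_v$ draws $\xi_0,\dots,\xi_{q-1}$ independently from $\nu_v$, and draws all signs $\sigma_{ij}$ independently and uniformly. The weights are $\theta_i=(1+\xi_i)/L$ for $i<q$, and $\theta_i=0$ otherwise.

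*Separating the values of $\mathrm{MIC}_*$.* The mean of $\Xi$ under $\Pi_1$ exceeds its mean under $\Pi_0$ by $\rho\delta_D\ge16\rho^2$. Its variance is at most $1/m$, so it lies within $\rho^2$ of its mean with probability $1-o(1)$. On this event, (5) and (7) give
$$\Big|\frac2{a^2}\mathrm{MIC}_*(p)-\frac1L-\frac{\mathbf E_{\Pi_v}\Xi}{L^2}\Big|\le\frac{3\rho^2}{L^2}.$$
Outside events of probability $o(1)$, the two priors therefore give values of $\mathrm{MIC}_*$ separated by
$$\Delta=\frac{5a^2\rho^2}{L^2}\asymp\frac{a^2}{L^4}.$$

*Bounding the statistical distance.* Let $m$ be the least even integer, at least $100$, for which
$$na^2\le m^{3/2}.\tag{8}$$
Then $m\to\infty$ with $n$. Consider a Poisson process of intensity $2np$. Under either prior, its restrictions to the strips are independent. For $i\ge q$, the restriction to strip $i$ has the same law under both priors.

For $i<q$, apply Lemma D.2 on strip $i$. The base function is $p_0=1+a(-1)^ih(2s)\chi(s)\chi(t)$, and $g_j=a\,h(s)h(t)\chi(s)\chi(t)$ on cell $j$. Each cell has area $1/(64m^2)$, so by (8),
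$$\sum_j\kappa_j^2\le64m\Big(\frac{4na^2}{64m^2}\Big)^2=\frac{n^2a^4}{4m^3}\le1.$$
The two laws of $\theta_i$ have equal moments up to order $D$. The two laws of the process on the strip are thus within statistical distance $2^{-D/2}$. Summing over strips bounds the total distance by
$$m2^{-D/2}\le m^{1-2\log2}=o(1).$$

*Obtaining the result.* Lemma D.1 now gives $R_n\gtrsim a^2/L^4$. By the minimality of $m$, we have $na^2\asymp m^{3/2}$ and $L\asymp\log n$. Since $a\asymp(mL^4)^{-\beta}$, it follows that
$$(mL^4)^{2\beta+3/2}\asymp nL^6,\qquad a^2\asymp(nL^6)^{-\gamma_3}.$$
As $\gamma_3\le1/2$, we conclude that $a^2/L^4\gtrsim n^{-\gamma_3}(\log n)^{-7}$. $\square$

## Appendix B. Proof of Proposition 4

We may assume that $n$ is large. For a density $f$, write $K(f)=\int f\log f$. Lemma D.3 estimates $K(f)$ with an error that improves when $f$ is nearly uniform. To exploit this, we use the first half of the sample to make the marginal $p_X$ nearly uniform, and the second half to construct the $W_J$.

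*Flattening the marginal.* Form a histogram for $p_X$ with bins of width $b\asymp\eta^{1/(2\beta+1)}$. Interpolate linearly between bin centers, keeping the function constant on the two outer half-bins. The result $g$ is a density.

By Bernstein's inequality, the histogram is uniformly within $O(b^\beta)$ of $p_X$ with probability $1-O(1/n)$. On this event, $\|g-p_X\|_\infty\lesssim b^\beta$, and $g$ is Lipschitz with constant $O(b^{\beta-1})$. These two bounds show that $1/4\le g\le4$ and that $g$ is $\beta$-Hölder with constant $O(1)$. We condition on such a $g$. (If $g$ leaves $[1/4,4]$, set all $W_J=0$.)

Replace $X$ by $X'=G(X)$, where $G(x)=\int_0^xg$. This does not change any $I_P$. The conditional density of $X'$ given $Y\in J$ is $f_J=(p_J/g)\circ G^{-1}$, which satisfies the assumptions of Lemma D.3 with $B=O(1)$. Writing $K_J=K(f_J)$, we have
$$I_P=\sum_{J\in P}\pi_JK_J-K_{[0,1]},\qquad0\le K_{[0,1]}\le\int\frac{(p_X-g)^2}g\lesssim\eta^{2\beta/(2\beta+1)}.\tag{9}$$

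*Estimating one interval.* There are at most $n^2$ intervals $J$ whose endpoints are multiples of $1/n$. Let $\hat\pi_J$ be the fraction of the second half of the sample with $Y\in J$. By Bernstein's inequality, with probability $1-O(1/n)$ all these intervals satisfy
$$|\hat\pi_J-\pi_J|\lesssim\sqrt{\pi_J\eta}+\eta.\tag{10}$$

Given which observations have $Y\in J$, their $X'$ values are independent with density $f_J$. Divide them into $\lceil32\log n\rceil$ groups of the largest possible equal size. Apply Lemma D.3 to each group, and let $\hat K_J$ be a median of the results, or $0$ if the groups are empty. Set $W_J=\hat\pi_J\hat K_J$.

For nonempty groups, Markov's and Hoeffding's inequalities show that the error of $\hat K_J$ exceeds four times the bound of Lemma D.3 with probability at most $n^{-4}$. Assume that this happens for no $J$, and that (10) holds.

Let $C_1$ be a large constant. If $\pi_J\ge C_1\eta$, then $\hat\pi_J\asymp\pi_J$ and the groups have size of order $\pi_J/\eta$. Hence
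$$|\hat K_J-K_J|\lesssim\sqrt{K_J\eta/\pi_J}+(\eta/\pi_J)^\lambda .$$
If $\pi_J<C_1\eta$, then $W_J$ and $\pi_JK_J$ are both $O(\eta)$. Using (10) and the boundedness of $K_J$, we obtain in either case
$$|W_J-\pi_JK_J|\lesssim\sqrt{\pi_JK_J\eta}+\pi_J^{1-\lambda}\eta^\lambda+\eta.$$

*Summing over a partition.* Let $P\in\mathcal P_n$ and $k=|P|$. Sum the last bound over $J\in P$ and $J=[0,1]$. By (9), the Cauchy–Schwarz inequality and the concavity of $t^{1-\lambda}$,
$$|\hat I_P-I_P|\lesssim\sqrt{k\eta\,(I_P+K_{[0,1]})}+(k\eta)^\lambda+k\eta.$$
Since $\eta\le k\eta\le1$, we have $k\eta\le(k\eta)^\lambda$ and
$$\sqrt{k\eta K_{[0,1]}}\lesssim(k\eta)^{(4\beta+1)/(4\beta+2)}\le(k\eta)^\lambda.$$
This proves the proposition. $\square$

## Appendix C. Proofs of Theorem 3 and Proposition 1

*Upper bounds.* On $\mathcal F_\tau$, the right side of (6) is at most $C_\tau(\sqrt\eta+\eta^\lambda)$. This gives the upper bound in Theorem 3. For Proposition 1, write $I(p)=K(p)-K(p_X)-K(p_Y)$ and apply Lemma D.3 to each term.

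*A base density.* Let $\psi(x)=2x-1$ and $p_a=1+a\psi(x)\psi(y)$. Put $a_0=\min\{1/4,H/8\}$. The density $p_{a_0}$ takes values in $[3/4,5/4]$ and has Hölder constant at most $H/2$. Define
$$\tau_0=\tfrac12\mathrm{MIC}_*(p_{a_0})>0.$$
It suffices to prove the lower bounds over $\mathcal F_{\tau_0}$. All densities below have uniform marginals.

*The bound $n^{-1/2}$.* By (1) and (2), both $\mathrm{MIC}_*(p_a)$ and $I(p_a)$ are convex in $a$, zero at $a=0$ and positive at $a_0$. Each therefore increases by at least a constant multiple of $a-a_0$ for $a>a_0$. Take $a=a_0+cn^{-1/2}$, which gives a density in $\mathcal F_{\tau_0}$ for large $n$. The Kullback–Leibler divergence between the two sample distributions is at most $2c^2$. For small $c$, Pinsker's inequality and Lemma D.1 give a lower bound of order $n^{-1/2}$ for both functionals.

*The remaining bounds.* We take $d=1$ for $\mathrm{MIC}_*$ and $d=2$ for $I$, and may assume $\beta<d/4$. Let $M=\lceil n^{2/(4\beta+d)}\rceil$ and $b=cM^{-\beta}$. Then $b^2\asymp n^{-\gamma_d}$ and $1/M=o(b)$. Let $s_j(x)=\sin(2\pi Mx)$ on $[j/M,(j+1)/M)$, and $0$ elsewhere. With independent uniform signs, define
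$$p=p_{a_0}+b\,\psi(y)\sum_j\sigma_js_j(x)\quad(d=1),$$
$$p=p_{a_0}+b\sum_{i,j}\sigma_{ij}s_i(x)s_j(y)\quad(d=2).$$
The perturbations are bounded by $b$ and are $O(bM)$-Lipschitz, so $p\in\mathcal F$ for small $c$.

Apply Lemma D.2 with $D=0$ and point masses at $0$ and $1$. Here $\sum\kappa_j^2\le16n^2b^4/M^d\le16c^4$. For small $c$, the Poisson mixture is thus within distance $1/4$ of the process for $p_{a_0}$. By Lemma D.1, it remains to show that $p\in\mathcal F_{\tau_0}$ and that the functional increases by order $b^2$. We use
$$\varphi(v+e)\ge\varphi(v)+e\log(1+v)+e^2/4\qquad(|v|,|v+e|\le1/2).\tag{11}$$

For $d=1$, let $\psi_J$ be the mean of $\psi$ on $J$. The function $x\mapsto\log(1+a_0\psi_J\psi(x))$ is $|\psi_J|$-Lipschitz, and each $s_j$ has mean zero. For large $n$, (2) and (11) therefore give, for every $P$,
$$I_P(p)-I_P(p_{a_0})\ge\Big(\frac{b^2}8-\frac bM\Big)\sum_{J\in P}|J|\psi_J^2\ge\frac{b^2}{16}I_P(p_{a_0}).$$
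The last step uses $\varphi(v)\le v^2$. Since $p_{a_0}$ equals its transpose, (1) yields $\mathrm{MIC}_*(p)\ge2\tau_0(1+b^2/16)$.

For $d=2$, the same use of (11) gives $I(p)-I(p_{a_0})\ge b^2/16-O(b/M)\gtrsim b^2$. Moreover, (1) and (2) give $\mathrm{MIC}_*(p)\ge2\tau_0-O(b)\ge\tau_0$ for large $n$. $\square$

## Appendix D. Statistical lemmas

The first lemma is the method of two fuzzy hypotheses [13].

**Lemma D.1.** *Let $\Pi_0,\Pi_1$ be priors on a class $\mathcal G$ of densities, with $\Pi_0(T\le t)\ge7/8$ and $\Pi_1(T\ge t+\Delta)\ge7/8$. If the two mixture laws of an $n$-sample are within statistical distance $1/2$, then $R_n(T,\mathcal G)\ge\Delta/16$. The distance condition holds if the mixture laws of a Poisson process of intensity $2np$ are within distance $1/4$.*

*Proof.* The test that compares $\hat T$ with $t+\Delta/2$ has error probabilities summing to at least $1/2$. Hence $|\hat T-T|\ge\Delta/2$ with probability at least $1/8$ under one of the priors.

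For the last claim, the number of Poisson points is independent of $p$, and is at least $n$ with probability at least $1/2$. On that event, $n$ of the points chosen at random form an $n$-sample. The distance for samples is therefore at most twice the distance for processes. $\square$

The next lemma combines the usual second-moment calculation for random signs [11] with moment matching.

**Lemma D.2.** *On a subset of the square, let $p_0\ge1/2$ be bounded, and let $g_1,\dots,g_M$ have disjoint supports and satisfy $|g_j|\le p_0$. Put $\kappa_j=2n\int g_j^2/p_0$, and suppose $\kappa:=\sum_j\kappa_j^2\le1$. For $\theta\in[0,1]$, let $\mathbf P_\theta$ be the law of a Poisson process of intensity*
$$2n\Big(p_0+\sqrt\theta\sum_j\sigma_jg_j\Big),$$
*averaged over uniform signs. If probability measures $\mu_0,\mu_1$ on $[0,1]$ have equal moments up to order $D\ge0$, then $\int\mathbf P_\theta\,d\mu_0$ and $\int\mathbf P_\theta\,d\mu_1$ are within statistical distance $\frac12\sqrt{\kappa2^{-D}}$.*

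*Proof.* Under a Poisson process of intensity $\Lambda$, the likelihood ratios for the intensities $\Lambda+e$ and $\Lambda+e'$ have inner product $\exp(\int ee'/\Lambda)$. Let $Z_\theta=d\mathbf P_\theta/d\mathbf P_0$. Averaging over signs gives
$$\mathbf E_0[Z_\theta Z_{\theta'}]=\prod_j\cosh\big(\kappa_j\sqrt{\theta\theta'}\big)=\sum_{r\ge0}c_r(\theta\theta')^r.$$
The power series of $\cosh z$ is dominated term by term by that of $e^{z^2/2}$, so $0\le c_r\le(\kappa/2)^r/r!$. It follows that
$$\mathbf E_0\Big(\int Z_\theta\,d(\mu_1-\mu_0)\Big)^2=\sum_{r>D}c_r\Big(\int\theta^r\,d(\mu_1-\mu_0)\Big)^2\le\kappa2^{-D}.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

The last lemma follows the third-order Haar method of Kerkyacharian and Picard [8]. We give a proof because we need the factor $K(f)$ in the first error term.

**Lemma D.3.** *Let $d\in\{1,2\}$. Let $f$ be a density on $[0,1]^d$ that lies between $1/B$ and $B$ and is $\beta$-Hölder with constant $B$. There is an estimator $\hat K\in[0,\log B]$, based on $N\ge1$ observations, such that*
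$$\mathbf E|\hat K-K(f)|\lesssim\sqrt{K(f)/N}+N^{-4\beta/(4\beta+d)}.$$
*The estimator and the implied constant depend only on $\beta$, $B$ and $d$.*

*Proof.* Put $\alpha=\beta/d$ and $\varepsilon=N^{-4\alpha/(4\alpha+1)}$. From the sample we can extract four independent Poisson processes of intensity $Nf/8$, except with probability $e^{-\Omega(N)}$. We clip the final estimate to $[0,\log B]$, an interval containing $K(f)$, so this exception is negligible.

For $R$ a power of $2^d$, let $f_R$ be obtained by averaging $f$ over each of $R$ equal dyadic cubes. Then $\|f-f_R\|_\infty\lesssim R^{-\alpha}$. Rounding up to such powers, choose
$$R_1\asymp N^{1/(2\alpha+1)},\qquad R_2\asymp N^{2/(4\alpha+1)},\qquad R_3\asymp\sqrt{NR_2}.$$
These satisfy $R_1\le\min\{R_2,R_3\}$, $R_2\lesssim NR_1$ and $R_2^{-2\alpha}\asymp\sqrt{R_2}/N\asymp\varepsilon$.

Let $g$ be the histogram of the first process on $R_1$ cubes, clipped to $[1/B,B]$, and put $e=f-g$. The fourth central moment of a Poisson count gives
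$$\mathbf E\int e^4\lesssim R_1^{-4\alpha}\asymp(R_1/N)^2.$$
With $\omega(t)=t\log t-t+1$, Taylor's theorem gives
$$K(f)=\int\omega(g)+\sum_{r=1}^3\int w_re^r+O\Big(\int e^4\Big),\qquad w_r=\frac{\omega^{(r)}(g)}{r!}.$$
The remainder has expectation $O(\varepsilon)$. The weights $w_r$ are bounded and constant on each of the $R_1$ cubes, and $w_1=\log g$.

*Bias.* In the $r$-th term, replace $e$ by $e_r=f_{R_r}-g$. The difference $z_r=f-f_{R_r}$ has mean zero on each of the $R_r$ cubes, where $w_r$ and $e_r$ are constant. The three terms therefore change by
$$0,\qquad\int w_2z_2^2,\qquad\int w_3\,(3e_3z_3^2+z_3^3).$$
The second is $O(\varepsilon)$. The third has expected absolute value at most of order
$$R_3^{-2\alpha}R_1^{-\alpha}\asymp(NR_1R_2)^{-\alpha}\lesssim\varepsilon.$$

*Variance.* Let $\hat f^{(1)}_R,\hat f^{(2)}_R,\hat f^{(3)}_R$ be the unbiased histograms of the other three processes. Define
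$$U_r=\int w_r\prod_{i=1}^r\big(\hat f^{(i)}_{R_r}-g\big).$$
Given $g$, this is unbiased for $\int w_re_r^r$. The factors are independent across processes and cubes, and on each cube they have a common variance $v\lesssim R_r/N$. Hence
$$\mathrm{Var}(U_r\mid g)=\frac1{R_r}\int w_r^2\big((e_r^2+v)^r-e_r^{2r}\big).$$

For $r=1$, this is at most of order $(K(f)+\int e^2)/N$, because $\log^2g\lesssim(f-1)^2+e^2\lesssim\omega(f)+e^2$. For $r=2,3$, it is at most of order
$$\frac1N\int e^2+\frac{R_r^{r-1}}{N^r}\lesssim\frac1N\int e^2+\varepsilon^2.$$
Finally, $\mathbf E\int e^2/N\lesssim R_1/N^2\lesssim\varepsilon^2$. The clipped value of $\int\omega(g)+U_1+U_2+U_3$ therefore has the stated error. $\square$
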